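# Nash Equilibria of Antagonistic Prediction Games Vanish and Return as the Dimension Grows

Claude

*Autonomous unpublished manuscript*

## Abstract

When the adversary of a static prediction game maximizes the learner's loss, a Nash equilibrium in pure strategies need not exist. We ask whether one exists for a typical training sample. We answer this question for the logistic loss, fixed $l_2$ regularizers, and $n$ instances from two Gaussian classes in $d$ dimensions. There are two sharp thresholds. The equilibrium disappears when $d/n$ passes a constant, and it returns at $d\approx n\log n/(2\mu)$, where $\mu$ is the adversary's regularization parameter. We locate both thresholds to within $o(n)$ and quantify how far the game is from having an equilibrium between them.

## 1 Introduction

A classifier that is deployed against an adversary will see data that have been altered in order to defeat it. Brückner and Scheffer [1] model this conflict as a single-shot game. A learner chooses a linear model, an adversary perturbs the instances, and each pays a loss plus a regularizer. For *antagonistic* losses, they reduce the search for a unique Nash equilibrium to a minimax problem, provided that such an equilibrium exists. They leave existence open, because the adversary's costs are not convex. We ask how likely it is that a random sample defines a game with an equilibrium.

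Later work on prediction games obtains equilibria from convexity of both players' costs [2, 3]. The antagonistic game is an instance of penalized adversarial training. There, Sinha et al. [4] make the adversary's problem convex by letting the penalty dominate the curvature of the loss. Without convexity, equilibria exist under mild conditions if randomization is allowed [5, 6]. A best response to any fixed model can still be chosen deterministic [7], but it need not be part of an equilibrium. Pinot et al. [8] rule out pure equilibria in a penalized game with zero-one loss and unrestricted classifiers, and Balcan et al. [9] construct one for a linear learner against norm-bounded perturbations. These results do not decide existence in the non-convex game of [1].

We consider the logistic loss, regularization parameters $\lambda$ for the learner and $\mu$ for the adversary, and Gaussian classes with means $\pm\nu$ of length $b$. We identify a constant $\gamma_c=\gamma_c(\mu,b)$, which is positive whenever $b\le2$, and we set

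$$\gamma_n^*=\frac1{2\mu}\log\frac{(1+2\sqrt\mu)\,n}{2\lambda\mu}+1-b^2. \tag{1}$$

For every $\epsilon>0$, the following holds with probability tending to one.

| Features per instance | Pure Nash equilibria |
|---|---|
| $d/n\le\gamma_c-\epsilon$ | exactly one |
| $\gamma_c+\epsilon\le d/n\le\gamma_n^*-\epsilon$ | none |
| $d/n\ge\gamma_n^*+\epsilon$ | exactly one |

Approximate equilibria fail as well. If $d/n$ tends to a constant above $\gamma_c$, then at every pair of actions some player can save an amount of order $n$ by deviating. At the second threshold, the equilibrium returns while the adversary's problem is still non-convex.

For the first threshold we use Gaussian comparison [10], which has been applied to adversarial training [11] and to non-convex quadratic problems [12]. For the second we use the leave-one-out method [13] and an extreme-value argument. A similar combination yields the threshold $d=2n\log n$ at which all instances become support vectors of an SVM [14]. In Equation 1, extreme values contribute only the factor $1+2\sqrt\mu$; the leading term comes from the tail of the loss.

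Section 2 defines the game and derives its dual form. Section 3 establishes the first threshold and Section 4 the second. Section 5 concludes.

## 2 Modeling the Antagonistic Game

Instances $x_i\in\mathbb R^d$ with labels $y_i=\pm1$ are drawn independently from $N(y_i\nu,I)$, where $\|\nu\|=b$. The signed instances $\xi_i=y_ix_i\sim N(\nu,I)$ form the columns of $X$. The learner chooses $w\in\mathbb R^d$, and the adversary adds a vector $\delta_i\in\mathbb R^d$ to each $\xi_i$. With $\ell(z)=\log(1+e^{-z})$, their costs are

$$\theta_{+1}=\sum_i\ell\big(w^{\mathsf T}(\xi_i+\delta_i)\big)+\frac\lambda2\|w\|^2,\qquad \theta_{-1}=-\sum_i\ell\big(w^{\mathsf T}(\xi_i+\delta_i)\big)+\frac\mu2\sum_i\|\delta_i\|^2. \tag{2}$$

As in [1], all strategies are pure. The optimizers below lie in bounded sets, so suitably large compact action spaces give the same results.

Equilibria are the saddle points of the joint cost function $\theta_0=\theta_{+1}-\frac\mu2\sum_i\|\delta_i\|^2$. Let $V(w,\delta)$ be the sum of the two players' largest savings from a unilateral deviation. As shown in [1],

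$$\Delta:=\min V=\overline v-\underline v,\qquad \overline v=\min_w\max_\delta\theta_0,\qquad \underline v=\max_\delta\min_w\theta_0. \tag{3}$$

An equilibrium exists if and only if the *gap* $\Delta$ is zero.

The parameters $\lambda,\mu>0$ and $b\ge0$ are fixed, $n\to\infty$, and $d$ may depend on $n$. An event holds *with high probability* (w.h.p.) if its probability tends to one. Bounds $O(\cdot)$ and $o(\cdot)$ on random quantities hold w.h.p., uniformly over the instances.

Let $H(a)=-a\log a-(1-a)\log(1-a)$, which satisfies $H(a)\le a\log(e/a)$. Put $f_s(a)=H(a)+sa^2/2$ and $s(w)=\|w\|^2/\mu$. For $\alpha\in[0,1]^n$ define

$$Q(w,\alpha)=\frac\lambda2\|w\|^2+\sum_if_{s(w)}(\alpha_i)-w^{\mathsf T}X\alpha,\qquad P(w)=\max_\alpha Q(w,\alpha), \tag{4}$$

$$D(\alpha)=\min_wQ(w,\alpha)=\sum_iH(\alpha_i)-\frac{\|X\alpha\|^2}{2\kappa},\qquad \kappa=\lambda+\frac{\|\alpha\|^2}\mu. \tag{5}$$

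The function $P$ is strongly convex. We denote its minimizer by $\hat w$.

**Lemma 1.** *We have $\overline v=\min P$ and $\underline v=\max D$. If $Q(\hat w,\cdot)$ has a unique maximizer, then the game has exactly one Nash equilibrium.*

*Proof.* Since $\ell(z)=\max_a\{H(a)-az\}$, the function $\theta_0$ is the maximum over $\alpha$ of

$$\sum_i\Big[H(\alpha_i)-\alpha_iw^{\mathsf T}(\xi_i+\delta_i)-\frac\mu2\|\delta_i\|^2\Big]+\frac\lambda2\|w\|^2.$$

Maximizing this expression over $\delta$ gives $\delta_i=-\alpha_iw/\mu$ and the value $Q(w,\alpha)$. Hence $\max_\delta\theta_0=P$.

The expression is strongly convex in $w$, concave in $\alpha$ for fixed $\delta$, and strongly concave in $\delta$ for fixed $\alpha$. Two applications of the minimax theorem turn $\max_\delta\min_w\max_\alpha$ into $\max_\alpha\max_\delta\min_w$ and then into $\max_\alpha\min_w\max_\delta$. Hence $\underline v=\max D$.

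Every saddle point of $\theta_0$ has $w=\hat w$. If $Q(\hat w,\cdot)$ has a unique maximizer, then the adversary has a unique best response $\hat\delta$. Danskin's theorem gives $\nabla_w\theta_0(\hat w,\hat\delta)=\nabla P(\hat w)=0$, so $\hat w$ is a best response to $\hat\delta$. $\square$

The function $f_s$ is familiar from the Curie–Weiss model. Let $\bar f_s(a)=\max\{\mathbb Ef_s(A):A\in[0,1],\ \mathbb EA=a\}$ be its concave envelope. It is convex and nondecreasing in $s$.

**Lemma 2.**

*(i) If $a<1/2$ and $f_s'(a)=u$, then $a$ maximizes $x\mapsto f_s(x)-ux$ if and only if $u\ge s/2$. It is the only maximizer if $u>s/2$.*

*(ii) For $s\le4$, $f_s$ is strictly concave. For $s>4$, $\bar f_s$ is continuously differentiable on $(0,1)$ and exceeds $f_s$ exactly on an interval $(a_s,1-a_s)$. This interval shrinks to $\{1/2\}$ as $s\downarrow4$.*

*(iii) As $r\to\infty$, $\max_a\{f_{4r}(a)-2ra\}\le(1+o(1))e^{-2r}$.*

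*Proof.* (i) The function $f_s(x)-sx/2$ is symmetric about $1/2$. A point $x<1/2$ is therefore worse than $1-x$ if $u<s/2$, equally good if $u=s/2$, and better if $u>s/2$. On $(0,1/2]$, the function $f_s'-u$ is strictly convex and runs from $+\infty$ to $s/2-u$. For $u\ge s/2$ it has at most one zero in $(0,1/2)$, and such a zero is the unique maximizer on $[0,1/2]$.

(ii) We have $f_s''(x)=s-1/(x(1-x))$, which settles $s\le4$. For $s>4$, the point $1/2$ is a strict local minimum of $f_s(x)-sx/2$. By (i), this function has exactly two maximizers $a_s$ and $1-a_s$. It is concave outside them, because $f_s''$ increases on $(0,1/2)$. The envelope replaces $f_s$ by the common tangent between these points. They converge to the unique maximizer $1/2$ as $s\downarrow4$.

(iii) The objective is $H(a)-2ra(1-a)$. A maximizer $a\le1/2$ has positive value, so $\log(e/a)\ge r$. The maximum is thus at most $a\log(e/a)-2r(1-e^{1-r})a\le\exp(-2r(1-e^{1-r}))$. $\square$

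## 3 Solution for Proportional Dimension

We first define the constant $\gamma_c$. Let $Z$ be standard normal. For $m,\chi\ge0$, let the random variable $\alpha\in(0,1)$ be the unique solution of

$$H'(\alpha)+(4-\chi)\alpha=m+2\sqrt\mu\,Z. \tag{6}$$

Consider the two equations

$$\mathbb E[\alpha H'(\alpha)]=0,\qquad m\Big(m+\chi\frac{\mathbb E\alpha^2}{\mathbb E\alpha}\Big)=4\mu b^2. \tag{7}$$

By Lemma 3 below, they have at most one solution with $m\ge0$ and $\chi>0$. We set $\gamma_c=\chi(m\mathbb E\alpha+\chi\mathbb E\alpha^2)/(4\mu)$ at this solution, and $\gamma_c=0$ if there is none.

**Theorem 1.** *Let $d/n\to\gamma\in[0,\infty)$. If $\gamma<\gamma_c$, then w.h.p. the game has exactly one Nash equilibrium. If $\gamma>\gamma_c$, then there is a constant $c>0$ such that $\Delta\ge cn$ w.h.p.*

The proof compares two limiting problems. Realize $Z$ as the normal quantile function on the probability space $(0,1)$. For random variables $\alpha\in[0,1]$ on this space and for $R\ge0$, put

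$$N(\alpha)=\sqrt{b^2(\mathbb E\alpha)^2+\gamma\mathbb E\alpha^2}+\mathbb E[Z\alpha],\qquad \Phi(R)=\max_\alpha\big\{\mathbb E\bar f_{R^2}(\alpha)-\sqrt\mu RN(\alpha)\big\}. \tag{8}$$

The maximum is attained by concavity and weak compactness in $L^2$. The function $\Phi$ is convex, and the choice $\alpha=1$ shows that it tends to infinity. Let $\Phi_0(R)$ be the corresponding supremum with $f$ in place of $\bar f$.

**Lemma 3.** *Equations 7 have at most one solution with $m\ge0$ and $\chi>0$, and they have one if $b\le2$. The derivative $\Phi'(2)$ exists. It is positive for $0\le\gamma<\gamma_c$ and negative for $\gamma>\gamma_c$.*

We prove Lemma 3 in the appendix.

**Lemma 4.** *If $\gamma>0$ and $R>2$, then $\Phi_0(R)<\Phi(R)$.*

*Proof.* Let $s=R^2$ and suppose that equality holds. A maximizing sequence $\alpha_j$ for $\Phi_0$ is then also maximizing for $\Phi$, and $\mathbb E(\bar f_s-f_s)(\alpha_j)\to0$.

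Pass to a weak limit $\alpha$. Both $\mathbb E\bar f_s(\alpha)$ and $-\mathbb E\alpha^2$ are weakly upper semicontinuous. Hence $\alpha$ is a maximizer in Equation 8 and, since $\gamma>0$, also $\mathbb E\alpha_j^2\to\mathbb E\alpha^2$. The convergence is therefore strong, and $\alpha\notin(a_s,1-a_s)$ almost surely.

The envelope has infinite slope at both endpoints, so $0<\alpha<1$ almost surely. The first-order condition reads $\bar f_s'(\alpha)-\chi\alpha=m+\sqrt\mu RZ$ for constants $m$ and $\chi>0$. Its left side is a continuous decreasing bijection from $(0,1)$ to $\mathbb R$. Thus $\alpha$ falls into $(a_s,1-a_s)$ with positive probability, a contradiction. $\square$

*Proof of Theorem 1.* We use Gordon's comparison theorem in the following form [10]. Let $G\in\mathbb R^{d\times n}$, $g\in\mathbb R^n$, and $h\in\mathbb R^d$ have independent standard normal entries. For compact domains, continuous $\psi$, and every $t$,

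$$\Pr\big[\min_w\max_\alpha\{w^{\mathsf T}G\alpha+\psi\}<t\big]\le2\Pr\big[\min_w\max_\alpha\{\|w\|g^{\mathsf T}\alpha+\|\alpha\|h^{\mathsf T}w+\psi\}\le t\big]. \tag{9}$$

Changing signs and exchanging the variables gives the analogous bound on the upper tail of $\max_\alpha\min_w$.

Write $X=\nu\mathbf 1^{\mathsf T}+G$, and let $\bar Q$ be $Q$ with $\bar f$ in place of $f$. Then $\bar Q$ is convex in $w$ and concave in $\alpha$, and $P=\max_\alpha\bar Q$. For a compact interval $J\subset[0,\infty)$, let $W_J=\{w:\|w\|/\sqrt\mu\in J\}$.

In the auxiliary max-min problem for $\bar Q$ on $W_J$, we minimize over the direction of $w$. This leaves

$$\max_\alpha\min_{R\in J}\Big\{\frac{\lambda\mu R^2}2+\sum_i\bar f_{R^2}(\alpha_i)-\sqrt\mu R\Big(g^{\mathsf T}\alpha+\big\|\,\|\alpha\|h+(\mathbf 1^{\mathsf T}\alpha)\nu\big\|\Big)\Big\}. \tag{10}$$

Sort the entries of $g$ and regard vectors as step functions on $(0,1)$. Then $g\to Z$ in $L^1$, $\|h\|^2/n\to\gamma$, and $h^{\mathsf T}\nu/\sqrt n\to0$, all in probability. After division by $n$, the objective in Equation 10 thus differs uniformly by $o(1)$ from that in Equation 8. Restricting $\alpha$ to step functions costs only $o(1)$, by Jensen's inequality. By the minimax theorem in $(R,\alpha)$, Equation 10 equals $n\min_J\Phi+o(n)$.

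A min-max value is at least the corresponding max-min value, so Equation 9 gives

$$\min_{W_J}P\ge n\min_J\Phi-o(n). \tag{11}$$

If $W_J$ is a ball, then $\min_{W_J}P=\max_\alpha\min_{W_J}\bar Q$. The upper-tail bound then gives equality in Equation 11 up to $o(n)$. Applying the upper-tail bound to $Q$ on a sphere gives, for each fixed $R$,

$$\underline v\le\max_\alpha\min_{W_{\{R\}}}Q\le n\Phi_0(R)+o(n). \tag{12}$$

Let $\gamma<\gamma_c$. By Lemma 3, $\min_{[0,2]}\Phi<\Phi(2)$. Hence w.h.p. the minimum of $P$ over the ball $s(w)\le4$ is smaller than its minimum over the boundary. By convexity, $s(\hat w)<4$. Lemmas 1 and 2(ii) give a unique equilibrium.

Let $\gamma>\gamma_c$. By Lemma 3, $\Phi$ attains its minimum at some $R^*>2$. We have $P(0)=n\log2$ and $P(w)\ge ns(w)/2-w^{\mathsf T}X\mathbf 1$, where $\|X\mathbf 1\|=O(n)$. Thus $\|\hat w\|=O(1)$. Equation 11 on a large ball and Equation 12 give $\Delta\ge n(\Phi(R^*)-\Phi_0(R^*))-o(n)$. Lemma 4 completes the proof. $\square$

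## 4 Solution for Superlinear Dimension

In this section $\gamma=d/n\to\infty$. We write $L=\log n$, $K=X^{\mathsf T}X$, and $M^2=\gamma+b^2-1$.

The singular values of a standard Gaussian $d\times n$ matrix lie within $\sqrt d\pm2\sqrt n$ w.h.p. [15]. Adding $\nu\mathbf 1^{\mathsf T}$ moves them by at most $b\sqrt n$. Therefore

$$\|K/d-I\|=O(\gamma^{-1/2}). \tag{13}$$

Let $\pi=K^{-1}\mathbf 1/(\mathbf 1^{\mathsf T}K^{-1}\mathbf 1)$. This vector minimizes $\|X\pi\|$ subject to $\mathbf 1^{\mathsf T}\pi=1$, and $\xi_i^{\mathsf T}X\pi=\|X\pi\|^2=1/(\mathbf 1^{\mathsf T}K^{-1}\mathbf 1)$ for all $i$.

**Lemma 5.** *The following statements hold w.h.p.*

*(i) Every maximizer $\alpha$ of $D$ satisfies $\|\alpha\|=O(\sqrt n\log d/d)$. The bound remains valid if $\kappa$ is replaced by $\lambda$, also after deleting any one instance.*

*(ii) If $\gamma\le L^3$, then $\|X\pi\|^2=M^2+o(1)$. Moreover, some probability vector $p$ satisfies $\max_ip_i\le3/n$, $n\|p\|^2=1+o(1)$, and $\|Xp\|^2=M^2+o(1)$.*

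*Proof.* (i) From $D(\alpha)\ge D(0)=0$ and Equation 13 we get $d\|\alpha\|^2/(4\kappa)\le\sum_iH(\alpha_i)\le n\log2$. Since $\gamma\to\infty$, this forces $\kappa\le2\lambda$. With $a=\|\alpha\|/\sqrt n$, Jensen's inequality gives $\sum_iH(\alpha_i)\le na\log(e/a)$. Hence $da\le8\lambda\log(e/a)$, and $a=O(\log d/d)$. The variants have the same proof.

(ii) The vector $X\pi$ is the projection of the sample mean $\bar\xi$ onto the orthogonal complement of the differences $\xi_i-\xi_j$. This complement is a uniformly random subspace of dimension $d-n+1$, independent of $\bar\xi$. The ratio $\|X\pi\|^2/\|\bar\xi\|^2$ is thus a beta variable with mean $1-(n-1)/d$ and variance $O(n/d^2)$. Since $\|\bar\xi\|^2=\gamma+b^2+o(1)$, the first claim follows.

Let $\eta=n\pi-\mathbf 1$. By Equation 13, $\|\eta\|^2=O(n/\gamma)$. The law of $X$ is invariant under right multiplication by orthogonal matrices that fix $\mathbf 1$, so the direction of $\eta$ is uniform in $\mathbf 1^\perp$. Hence $\mathbb E[\sum_i\eta_i^4/\|\eta\|^4]=O(1/n)$, and Markov's inequality gives $\sum_i\eta_i^4=o(n/\gamma)$.

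Clip each $\eta_i$ to $[-1,1]$, which changes it by at most $\eta_i^2$. The resulting vector $(\mathbf 1+\eta)/n$ is within $o(d^{-1/2})$ of $\pi$, and its entries sum to $1+o(\gamma^{-1/2})$. Normalizing it yields a probability vector $p$ with $\max_ip_i\le3/n$ and $\|p-\pi\|^2=o(1/d)$. In particular $n\|p\|^2=1+o(1)$. Finally, $\|Xp\|^2=\|X\pi\|^2+\|X(p-\pi)\|^2=M^2+o(1)$. $\square$

Away from both thresholds, we can determine the gap including its constant.

**Theorem 2.** *If $\gamma\to\infty$ and $\gamma_n^*-\gamma\to\infty$, then w.h.p.*

$$\Delta=(1+o(1))\,n\exp\big(-2\mu(\gamma+b^2-1)\big).$$

*Proof.* Put $\Lambda=\lambda\mu$, $r=\mu\|X\pi\|^2=\mu M^2+o(1)$, and $T=ne^{-2r}$. The assumptions give $T\to\infty$ and $T=o(n)$. It suffices to show that

$$\overline v=2\Lambda r+(1+o(1))T,\qquad \underline v=2\Lambda r+o(T).$$

*Upper bound on $\overline v$.* The model $w=2\mu X\pi$ has $s(w)=4r$ and $w^{\mathsf T}\xi_i=2r$ for all $i$. Lemma 2(iii) gives $P(w)\le2\Lambda r+(1+o(1))T$.

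*Lower bound on $\overline v$.* Let $q_i=Tp_i$ and $a_i=(T+2\Lambda)p_i/(1-q_i)$. Both are $o(1)$. The maximum over $\alpha_i$ in Equation 4 is at least the average of the values at $1$ and at $a_i$, with weights $q_i$ and $1-q_i$. We use $f_s(1)=s/2$ and $f_s(a_i)\ge a_i(\log(e/a_i)-o(1))$. For every $w$, this gives

$$P(w)\ge(T+2\Lambda)\Big(\sum_ip_i\log\frac e{(T+2\Lambda)p_i}-o(1)\Big)+(T+\Lambda)\Big(\frac{\|w\|^2}{2\mu}-2w^{\mathsf T}Xp\Big).$$

Since $\sum_ip_i\log(1/p_i)\ge-\log\|p\|^2=L-o(1)$, the first large bracket is at least $2r+1-o(1)$. The second is at least $-2\mu\|Xp\|^2=-2r-o(1)$. Hence $\overline v\ge2\Lambda r+(1-o(1))T$.

*Lower bound on $\underline v$.* We have $D(2\Lambda p)\ge2\Lambda(L-O(1))-2\Lambda r-o(1)$. This is at least $2\Lambda r-O(1)$, because $L\ge2r$.

*Upper bound on $\underline v$.* Let $\alpha$ maximize $D$ and put $\sigma=\sum_i\alpha_i$. Then $\|X\alpha\|^2\ge\sigma^2r/\mu$ and $\sum_iH(\alpha_i)\le\sigma\log(en/\sigma)\le1+\sigma L$. Maximizing over $\sigma$ gives $D(\alpha)\le1+\mu\kappa L^2/(2r)$. By Lemma 5(i), $\mu\kappa=\Lambda+O(L^2/n)$. Substituting $L=2r+\log T$ yields $\underline v\le2\Lambda r+O(\log^2T)$. $\square$

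The gap in Theorem 2 approaches order one as $\gamma$ approaches $\gamma_n^*$. At that point the smallest margin in the sample decides whether an equilibrium exists.

**Theorem 3.** *Let $\gamma\ge L/(4\mu)$ and fix $\epsilon>0$. If $\gamma\le\gamma_n^*-\epsilon$, then w.h.p. the game has no Nash equilibrium. If $\gamma\ge\gamma_n^*+\epsilon$, then w.h.p. it has exactly one.*

*Proof.* *Step 1: a criterion.* Let $\alpha$ maximize $D$. By Lemma 5(i) and the infinite slope of $H$ at zero, $0<\alpha_i<1/2$. Put $w=X\alpha/\kappa$, $u=X^{\mathsf T}w$, and $s=s(w)$. Then $w$ is the unique minimizer of $Q(\cdot,\alpha)$, and stationarity of $D$ gives $f_s'(\alpha_i)=u_i$.

If $\Delta=0$, then $(\hat w,\alpha)$ is a saddle point of $Q$. Hence $\hat w=w$, and Lemma 2(i) gives $\min_iu_i\ge s/2$. Conversely, suppose that $\min_iu_i>s/2$ or $s\le4$. Then $\alpha$ is the unique maximizer of $Q(w,\cdot)$. Thus $w=\hat w$, and Lemma 1 gives a unique equilibrium.

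By Lemma 5(i), $s=O(\log^2d/\gamma)$. This settles the case $\gamma>L^3$. For $\gamma\le L^3$, we will show that

$$\min_iu_i-\frac s2=\bar u-\frac{\bar u^2}{2\mu M^2}-\log\Big(1+\sqrt{2L/\gamma}\Big)+o(1),\qquad \bar u=\log\frac d{\lambda L}. \tag{14}$$

*Step 2: comparison with logistic regression.* Let $\beta$ maximize $\sum_iH(\beta_i)-\|X\beta\|^2/(2\lambda)$, so that $\lambda H'(\beta)=K\beta$ coordinatewise. Then $w^0=X\beta/\lambda$ is the ordinary regularized logistic regression model. Its margins are $u^0=X^{\mathsf T}w^0=H'(\beta)$.

Since $H'$ decreases and $K\succeq(d/2)I$, taking an inner product with $\beta'-\beta$ shows that

$$\lambda H'(\beta')=K\beta'+\zeta\quad\Longrightarrow\quad\|\beta'-\beta\|\le2\|\zeta\|/d. \tag{15}$$

The vector $\alpha$ satisfies the premise with $\zeta=(\lambda/\kappa-1)K\alpha-\lambda s\alpha$. By Lemma 5(i), $\|\alpha\|=O(n^{-1/2})$, $\|K\alpha\|=O(\sqrt nL)$, and $s=O(L)$. Hence $\|\zeta\|=O(L/\sqrt n)$. It follows that $\|u-u^0\|=o(1)$ and $s=\|w^0\|^2/\mu+o(1)$.

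*Step 3: leaving out one instance.* Define $\beta^{(i)}$ and $w^{(i)}$ like $\beta$ and $w^0$, but without instance $i$. Put $t_i=\xi_i^{\mathsf T}w^{(i)}$.

The vector $\beta_{-i}$ solves the equation for $\beta^{(i)}$ with error $\beta_iK_{-i,i}$, and $\|K_{-i,i}\|=O(d/\sqrt\gamma)$. Equation 15 for the reduced sample gives $\|\beta_{-i}-\beta^{(i)}\|=O(\beta_i/\sqrt\gamma)$. Therefore $\|w^0-w^{(i)}\|=O(\sqrt d\,\beta_i)$ and

$$\lambda(u_i^0-t_i)=K_{ii}\beta_i+K_{i,-i}(\beta_{-i}-\beta^{(i)})=(1+o(1))\,d\beta_i.$$

Put $\rho_i=d\beta_i/(\lambda L)$. Since $\bar u=(1+o(1))L$, we obtain

$$u_i^0=\bar u-\log\rho_i+o(1),\qquad (1+o(1))\rho_i+\frac{\log\rho_i}L=1-\frac{t_i}L+o(1). \tag{16}$$

For any nonzero $v$ independent of $\xi_i$, the variable $(\xi_i-\nu)^{\mathsf T}v/\|v\|$ is standard normal. By Lemma 5(i), $\|w^{(i)}\|=O(\sqrt L)$. Gaussian tail bounds thus give $\max_i|t_i|=O(L)$. They also show that for each fixed $\eta>0$ there is $c>0$ such that w.h.p. at most $n^{1-c}$ indices have $|t_i|>\eta L$.

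By Equation 16, $\rho_i=O(1)$ and $u_i^0=O(L)$ for all $i$. Moreover, $\rho_i=1-t_i/L+o(1)$ if $t_i\le L/2$, and $\rho_i<1$ otherwise. As $\eta$ is arbitrary,

$$\|\rho-\mathbf 1\|=o(\sqrt n),\qquad\|u^0-\bar u\mathbf 1\|=o(\sqrt n). \tag{17}$$

Now $w^0=XK^{-1}u^0$ is within $o(\gamma^{-1/2})$ of $\bar uXK^{-1}\mathbf 1$. By Lemma 5(ii), the latter vector has squared norm $\bar u^2/(M^2+o(1))$. Since $L=O(\gamma)$, it follows that

$$\|w^0\|^2=\bar u^2/M^2+o(1). \tag{18}$$

*Step 4: the smallest margin.* Fix a set $B$ of $\lfloor n/L\rfloor$ indices and put $\tilde w=(L/d)\sum_{j\notin B}\xi_j$. We have $w^0=(L/d)X\rho$. By Step 3, the vectors $\tilde w$, $w^0$, and all $w^{(i)}$ are within $o(L/\sqrt\gamma)$ of each other. Their norms are $(1+o(1))L/\sqrt\gamma$.

A union bound gives $\min_it_i\ge-(1+o(1))L\sqrt{2L/\gamma}$. For $i\in B$, the vector $w^{(i)}-\tilde w$ is independent of $\xi_i$. Another union bound therefore gives $t_i=\xi_i^{\mathsf T}\tilde w+o(L^{3/2}/\sqrt\gamma)$ on $B$.

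Given $\tilde w$, the variables $\xi_i^{\mathsf T}\tilde w$ with $i\in B$ are independent Gaussians. Their minimum is $-(1+o(1))\sqrt{2L}\,\|\tilde w\|$, which matches the lower bound. Hence $\max_i\rho_i=1+\sqrt{2L/\gamma}+o(1)$. Together with Step 2 and Equations 16 and 18, this proves Equation 14.

*Step 5: the sign.* Pass to a subsequence on which $2\mu\gamma/L$ has a limit in $[1/2,\infty]$. If the limit is not $1$, then Equation 14 diverges with the sign of $\gamma-\gamma_n^*$. If it is $1$, then $\bar u=\log(n/(2\lambda\mu))+o(1)$ and $\sqrt{2L/\gamma}\to2\sqrt\mu$. Equation 14 then equals $(2\mu+o(1))(\gamma-\gamma_n^*)+o(1)$. In both cases Step 1 proves the claim. $\square$

Every sequence of dimensions has a subsequence on which $d/n$ converges, or tends to infinity below $L/(4\mu)$, or stays above $L/(4\mu)$. Theorems 1 to 3 therefore prove the table in Section 1 for arbitrary $d=d(n)$.

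Against a model $w$, the adversary's costs are convex exactly if $s(w)\le4$. This is the curvature condition of [4] for our game. Equation 18 shows that the equilibrium has $s=(1+o(1))L^2/(\mu\gamma)>4$ throughout the range

$$\gamma_n^*+\epsilon\le d/n\le(1-\epsilon)\frac{\log^2n}{4\mu}.$$

In this range an equilibrium exists although the curvature condition fails. By Step 2, the margins of the equilibrial model differ from those of ordinary logistic regression by $o(1)$.

## 5 Conclusion

We determined when the antagonistic logistic prediction game on Gaussian data has a pure Nash equilibrium. The equilibrium is lost at $d=\gamma_cn$, where the adversary's problem ceases to be convex. The gap is then of order $n$, decays like $ne^{-2\mu d/n}$, and closes at $d=\gamma_n^*n$. Between the thresholds, the minimax solution of [1] still minimizes the worst-case joint cost, but no perturbation matrix completes it to an equilibrium.

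The theorems do not cover the windows of width $o(n)$ around the thresholds; when $\gamma_c=0$, this excludes $d=o(n)$. They also assume isotropic Gaussian classes and an adversary who may alter every instance. The sparse word vectors and box constraints in the experiments of [1] would require a separate analysis.

## Appendix

*Proof of Lemma 3.* Put $\tau=2\sqrt\mu$. We will show that, in suitable coordinates, one of Equations 7 defines an increasing curve and the other a decreasing curve.

*The derivative.* For $R=2$, the maximizer $\alpha$ in Equation 8 is unique. Near-maximizers converge to it in $L^2$, because $f_4$ is strictly concave on a compact interval and $N$ is convex. Lemma 2(ii) and the bound $f_s''\le s-4$ give $\bar f_s-f_s=o(|s-4|)$ uniformly as $s\to4$. Bounding $\Phi(R)-\Phi(2)$ by means of the maximizers at $R$ and at $2$ therefore yields $2\Phi'(2)=4\mathbb E\alpha^2-\tau N(\alpha)$.

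Let $\gamma>0$, and let $S$ be the square root in Equation 8. The first-order condition, which is also sufficient, is Equation 6 with $m=\tau b^2\mathbb E\alpha/S$ and $\chi=\tau\gamma/S$. These relations imply $\tau S=m\mathbb E\alpha+\chi\mathbb E\alpha^2$. With $q=\mathbb E\alpha^2/\mathbb E\alpha$, they are equivalent to

$$F:=m(m+\chi q)=\tau^2b^2,\qquad \tau^2\gamma=\chi(m\mathbb E\alpha+\chi\mathbb E\alpha^2). \tag{19}$$

The case $\gamma=0$ corresponds to $\chi=0$ and $m=\tau b$. Multiplying Equation 6 by $\alpha$ and taking expectations gives

$$2\Phi'(2)=-C,\qquad C:=\mathbb E[\alpha H'(\alpha)].$$

*The curve $F=\tau^2b^2$.* Use the coordinates $c=m+\chi/2$ and $\chi>0$. Differentiating Equation 6 gives $\partial_c\alpha=-\omega$ and $\partial_\chi\alpha=\omega(1/2-\alpha)$, where

$$\omega=\Big(\frac1{\alpha(1-\alpha)}-4+\chi\Big)^{-1}\in(0,1/\chi].$$

For either coordinate, $\partial q=\mathbb E[(2\alpha-q)\partial\alpha]/\mathbb E\alpha$. Hence $\chi\partial_cq\ge-2$. The identity

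$$(1-q)\alpha-(2\alpha-q)(1/2-\alpha)=2(\alpha-q/2)^2+q(1-q)/2\ge0$$

gives $\chi\partial_\chi q\le1-q$. For $m\ge0$ it follows that

$$\partial_cF=2m+\chi q+m\chi\partial_cq\ge\chi q>0,$$

$$\partial_\chi F=-m-\frac{\chi q}2+mq+m\chi\partial_\chi q\le-\frac{\chi q}2<0.$$

Also, $F=0$ at $m=0$, and $F\ge m^2$. The equation $F=\tau^2b^2$ thus defines a continuous increasing function $c(\chi)$, which extends continuously by $c(0)=\tau b$.

Along this curve, Equation 19 defines a continuous function $\gamma(\chi)$ with $\gamma(0)=0$. It is a bijection of $[0,\infty)$, because every $\gamma$ has exactly one maximizer $\alpha$, and $\alpha$ determines $(m,\chi)$ through Equation 6. Hence $\gamma(\chi)$ is increasing.

*The curve $C=0$.* Let $z=H'(\alpha)$ and $k=(c-2)/\tau^2$. Equation 6 becomes

$$t(z):=z+\frac{\chi-4}2\tanh\frac z2=\tau^2k+\tau Z,$$

where $t$ is an odd increasing bijection. We have $\alpha z=ze^{-z/2}/(2\cosh(z/2))$. Pairing $z$ with $-z$ shows that $C$ is a positive multiple of

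$$I(k,\chi)=\int_0^\infty z\,\frac{\sinh(kt-z/2)}{\cosh(z/2)}\,e^{-t^2/(2\tau^2)}\,dt.$$

This integral is continuous for $\chi\ge0$ and satisfies $\partial_kI>0$. It is negative at $k=0$ and tends to infinity with $k$. It therefore has a unique zero $k(\chi)>0$, which is continuous in $\chi$, and $k(4)=1/2$. We claim that $\partial_\chi I>0$ at this zero for every $\chi>0$. The Gaussian factor justifies differentiation under the integral.

For $\chi\ge4$, the function $t$ is concave on $z>0$, so the integrand can change sign only from positive to negative. Integrate in the variable $z$, with weight $W=t'(z)e^{-t^2/(2\tau^2)}$. The factor $\sinh(kt-z/2)$ has a positive $\chi$-derivative. Moreover,

$$\partial_\chi\log W=\frac1{\chi-4+4\cosh^2(z/2)}-\frac{t\tanh(z/2)}{2\tau^2}$$

decreases in $z$. Since $I=0$, we may subtract from $\partial_\chi\log W$ its value at the sign change. This shows that differentiating $W$ contributes a nonnegative term.

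For $0<\chi<4$, the function $t$ is convex on $z>0$, so the integrand can change sign only from negative to positive. Integrate in the variable $t$. We have $\partial_\chi z=-\tanh(z/2)/(2t'(z))<0$. The fraction in the integrand equals $\sinh kt-\tanh(z/2)\cosh kt$, so it has a positive $\chi$-derivative. Moreover, $\partial_\chi\log z$ increases in $z$, because $\tanh(z/2)/z$ decreases and $t'$ increases. By the same subtraction, differentiating the factor $z$ contributes a nonnegative term.

This proves the claim. By the implicit function theorem, $k(\chi)$ is strictly decreasing.

*The crossing.* Along the curve $F=\tau^2b^2$, the sign of $C$ is that of

$$c(\chi)-2-\tau^2k(\chi). \tag{20}$$

This expression is continuous and strictly increasing. Equations 7 therefore have at most one solution, and $C$ passes from negative to positive there.

Next, $C>0$ for large $\gamma$. Constant choices of $\alpha$ give $\Phi(2)\ge\ell\big(\tau\sqrt{b^2+\gamma}\big)=e^{-O(\sqrt\gamma)}$. On the other hand, $N(\alpha)\ge(\sqrt\gamma-1)\mathbb E\alpha$ for $\gamma\ge1$. With $r=\mu(\sqrt\gamma-1)^2$, Lemma 2(iii) gives $\Phi(2\sqrt r)\le(1+o(1))e^{-2r}<\Phi(2)$ for large $\gamma$. By convexity, $\Phi'(2)<0$. This establishes the asserted signs, including the case in which Equations 7 have no solution.

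Finally, let $b\le2$. Then $c(0)=\tau b\le2+2\mu=2+\tau^2k(4)<2+\tau^2k(0)$. Expression 20 is thus negative at $\chi=0$ and has a zero at some $\chi>0$. $\square$
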